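# On the Complexity of Model-Checking Context-Bounded Multi-Pushdown Systems with Non-Regular Stack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal and Demri showed that context-bounded model-checking of multi-pushdown systems, with the bound in unary, stays ExpTime-complete when the logic Multi-CaRet is given regular constraints on stack contents. This note asks whether regularity is needed.

We first give an explicit non-regular constraint that preserves the complexity. Each stack letter carries one bit, and the constraint compares the discounted sum of these bits with a particular irrational number. The problem remains ExpTime-complete, and it remains polynomial when the formula and the numbers of stacks and contexts are fixed.

We then prove lower bounds for whole classes of constraints, already with one stack. Every non-regular constraint that is a commutative or bounded language makes reachability PSpace-hard under randomized reductions. This covers every condition on the stack height that is not ultimately periodic. Every non-regular constraint that is deterministic context-free, or Presburger-definable from letter counts, makes reachability PSpace-hard and LTL model-checking ExpSpace-hard under ordinary reductions.

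## 1 Introduction

*Constraints on stack contents.* Many properties of recursive programs refer to the whole call stack, for instance permissions checked by stack inspection. Esparza, Kučera and Schwoon [7] showed how to model-check pushdown systems when atomic propositions are regular sets of stack contents. Bansal and Demri [1] brought such constraints to multi-pushdown systems with a bounded number of contexts [17]. Their algorithm for the logic Multi-CaRet$^{reg}$ runs in exponential time when the bound is in unary. It is polynomial in the size of the system when the other parameters are fixed.

*The difficulty of going beyond regularity.* These algorithms store in each stack cell the state that an automaton reaches on the content below it. A non-regular constraint admits no finite annotation of this kind. Moreover, a system can push a word, test the constraint and pop the word again. It can nest such experiments recursively, and so obtain much more information than one test provides.

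*Motivations.* The conclusion of [1] proposes to increase the expressive power of the logic without raising the complexity bounds. We study this question for the stack constraints. One might expect the regular languages to be the limit. They are not, but for polynomial-time reachability they are the limit within several standard classes of languages, unless NP = PSpace.

*Content.* We fix a language $L$ and add atomic formulae stating that the content of a stack, read through a letter-to-letter labelling supplied with the system, belongs to $L$.

- Let $L_\theta$ be the set of binary words $c_1\cdots c_n$ such that, in base two,
$$0.c_nc_{n-1}\cdots c_1\;>\;0.0\,11\,000\,1111\,00000\cdots.$$
This **non-regular constraint preserves both upper bounds** recalled above (Theorem 7).
- If $L$ is non-regular and **commutative or bounded**, reachability with one stack is PSpace-hard under randomized reductions. No effectiveness assumption on $L$ is needed. The result applies, for example, to the heights selected by the Thue–Morse word or by any Sturmian word.
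- If $L$ is non-regular and **deterministic context-free or Presburger-definable** from letter counts, the reduction is deterministic. In addition, LTL model-checking with one stack is ExpSpace-hard.

The lower bounds follow from two general criteria (Theorem 9 and Corollary 12). Since they use one stack, they also apply to phase-bounded and ordered runs. The choice of the threshold in $L_\theta$ matters: with blocks of lengths $2,4,8,\dots$ in place of $1,2,3,\dots$, reachability becomes PSpace-hard (Proposition 13).

*Comparison with earlier works.* Non-regular predicates that preserve the decidability of monadic theories are known for words [6, 4] and for trees [8]. Those works concern decidability, whereas we ask that the complexity be preserved. Non-regular conditions on traces are a different extension, which quickly leads to undecidability on pushdown systems [9]. To our knowledge, no non-regular stack constraint was known to keep pushdown reachability in polynomial time, and no PSpace lower bound was known for all aperiodic height predicates.

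Several ingredients come from elsewhere.

- The language $L_\theta$ is one of Rabin's cut-point languages [18]. Links between digit expansions and piecewise affine maps appear in [2, 16].
- Our upper bound uses the product construction of [1, 14], the decomposition into contexts of [17, 1], and the usual summaries of calls. The new parts are Lemmas 3 and 4.
- Checking a computation backwards along a unary word is the idea behind the hardness of emptiness for one-letter alternating automata [10, 11]. It needs a long interval with a recognizable end. We obtain one from an arbitrary aperiodic sequence by combining Karp–Rabin fingerprints [13] with hierarchical local parsing in the style of [5, 15].
- The deterministic context-free case relies on a theorem of Jančar and Šíma [12].

## 2 Preliminaries

We write $[X]\in\{0,1\}$ for the truth value of a statement $X$, and $u^R$ for the reversal of a word $u$. A language is *commutative* if it is closed under permuting letters. It is *bounded* if it is included in $v_1^*\cdots v_d^*$ for some words $v_1,\dots,v_d$.

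A *randomized reduction* is a probabilistic polynomial-time map that always sends negative instances to negative ones, and sends positive instances to positive ones with probability at least $1/2$. If a problem in P is PSpace-hard in this sense, then RP = NP = PSpace.

### 2.1 Multi-Pushdown Systems and Stack Constraints

A *multi-pushdown system* $P=(G,N,\Gamma,\Delta_1,\dots,\Delta_N)$ has global states $G$ and $N$ stacks over the alphabet $\Gamma$. A transition in $\Delta_s$ reads the state and the top letter of stack $s$. It changes the state and performs a *call* (push), a *return* (pop) or an *internal action* (rewriting of the top letter). Each stack initially contains $\bot$, which is never pushed, popped or changed. A *context* is a sequence of steps on one stack. An infinite run is *$k$-bounded* if it consists of at most $k$ contexts.

The logic Multi-CaRet$^{reg}$ of [1] extends LTL with operators that follow the calls and returns of each stack, and with regular constraints on stack contents. We only need the following property.

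**Proposition 1** ([1, Sections 4 and 5.1]; see also [14]). *From $P$, an initial state and a Multi-CaRet$^{reg}$ formula $\phi$, one can compute in time $\mathrm{poly}(|P|)\cdot2^{\mathrm{poly}(|\phi|,N)}$ a multi-pushdown system $\widehat P$ with initial states and a Büchi condition. Its states and letters are those of $P$ with annotations. Erasing the annotations maps the accepting runs of $\widehat P$ onto the runs of $P$ that satisfy $\phi$, and preserves the active stack and the type of action at each step.*

The construction uses a state proposition only by looking up its truth value in the current state. Hence arbitrary sets of states may serve as atomic formulae, each counting as one symbol of $\phi$.

Now fix a language $L\subseteq\Sigma^*$. Every system comes with one *labelling* $\lambda:\Gamma\setminus\{\bot\}\to\Sigma$. The *label* of a stack content $\bot\gamma_1\cdots\gamma_n$, with $\gamma_n$ on top, is $\lambda(\gamma_1)\cdots\lambda(\gamma_n)$. The new atomic formula $\mathtt{in}(s,L)$ holds when the label of stack $s$ belongs to $L$. When $\Sigma$ has one letter, this is a condition on the height.

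### 2.2 Decision Problems

The problem BMC$[L]$ is the following.

> **input:** a labelled system $P$, an initial state, a bound $k\ge1$, and a Multi-CaRet$^{reg}$ formula $\phi$ that may also contain atoms $\mathtt{in}(s,L)$.
>
> **question:** does some infinite $k$-bounded run from the initial configuration satisfy $\phi$?

An *$L$-guarded system* is a labelled system with one stack in which a transition may carry a guard $e\in\{0,1\}$. Such a transition is enabled only if the current label $u$ satisfies $[u\in L]=e$. The problem REACH$[L]$ is the following.

> **input:** an $L$-guarded system, an initial state and a target state $g_f$.
>
> **question:** is $g_f$ reachable from the initial configuration?

For each fixed regular $L$, this problem is in P [7].

**Lemma 2.** *REACH$[L]$ reduces in polynomial time to BMC$[L]$ with $N=k=1$ and a fixed LTL formula.*

*Proof.* Add two states $g_0,g_1$ and a loop on $g_f$. Simulate a transition $\delta$ with guard $e$ and top letter $\gamma\neq\bot$ in three steps. First rewrite $\gamma$ into a letter $(\gamma,\delta)$ with the same label, entering $g_e$. Then restore $\gamma$, keeping $\delta$ in the state. Then perform $\delta$. On the top letter $\bot$, guards are constants. The formula is
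$$\mathsf F g_f\wedge\mathsf G(g_1\Rightarrow\mathtt{in}(1,L))\wedge\mathsf G(g_0\Rightarrow\neg\mathtt{in}(1,L)).\qquad\square$$

## 3 A Non-Regular Constraint That Preserves the Complexity

### 3.1 Definition

Order $\{0,1\}^\omega$ lexicographically. A *block* of a word is a maximal factor made of one repeated letter. Let $B_j=0^j$ for odd $j$ and $B_j=1^j$ for even $j$, and put
$$\theta=B_1B_2B_3\cdots,\qquad L_\theta=\{u\in\{0,1\}^*:\ u^R0^\omega>\theta\}.$$
We call $u^R0^\omega$ the *value* of a stack with label $u$. Pushing a letter with label $c$ changes the value $x$ into $cx$. In terms of real numbers, this is the map $x\mapsto(x+c)/2$.

Let $\theta_d$ be $\theta$ without its first $d$ letters, and let $d_j=j(j-1)/2$, so that $\theta_{d_j}=B_jB_{j+1}\cdots$. The lengths of the first two blocks of $\theta_d$ determine $d$. Thus the $\theta_d$ are pairwise distinct, and $\theta_0,\dots,\theta_K$ can be sorted in time polynomial in $K$. The languages $\{u:u^R0^\omega>\theta_d\}$ are pairwise distinct right quotients of $L_\theta$, so $L_\theta$ is not regular.

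Put $H_d=\{x:x>\theta_d\}$ and $c^{-1}S=\{x:cx\in S\}$. Then
$$c^{-1}H_d=H_{d+1}\ \text{ if }\theta_d\text{ starts with }c,\qquad c^{-1}H_d\in\{\emptyset,\{0,1\}^\omega\}\ \text{ otherwise.}\tag{1}$$
A set is *$K$-simple* if it is a Boolean combination of $H_0,\dots,H_K$, and *simple* if it is $K$-simple for some $K$. The points $\theta_0,\dots,\theta_K$ cut $\{0,1\}^\omega$ into $K+2$ intervals, each closed on the right. The $K$-simple sets are the unions of these intervals.

### 3.2 Least Fixed Points

Summaries of calls will be defined by systems of the following form. There are $m$ sets $O_1,\dots,O_m$. At stage $0$, the set $O_1$ is $H_0$, the set $O_2$ is its complement, and the others are empty. There are finitely many rules
$$O_i\supseteq E_1\cap\dots\cap E_r\qquad(i\ge3),$$
in which each operand has the form $O_l$ or $c^{-1}O_l$. Stage $t+1$ adds to each set the right-hand sides of its rules, evaluated at stage $t$.

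By (1), each stage may introduce a new endpoint $\theta_d$. The next lemma shows that this soon stops. The reason is that the suffixes of $\theta$ alternately set new maxima and new minima, and passing these records forces $1^\omega$ or $0^\omega$ into a set that did not contain it.

**Lemma 3.** *At every stage, all sets are $K$-simple for $K=d_{4m+3}$. The iteration stabilizes within $m(K+2)$ stages, and its limit can be computed in polynomial time.*

*Proof.* All sets are simple by (1). Call $d$ a *rise* of a simple set $S$ if $\theta_d\notin S$ and $S$ contains an interval $(\theta_d,y]$ with $y>\theta_d$. Call $d$ a *fall* of $S$ if it is a rise of the complement. Membership in a simple set changes only at its rises and falls. So it suffices to bound these by $K$.

A rise of a union or an intersection is a rise of one of the operands. By (1), a rise of $c^{-1}S$ has the form $d+1$ with $\theta_d=c\,\theta_{d+1}$. In that case $d$ is a rise of $S$, because $c\cdot(\theta_{d+1},y]=(\theta_d,cy]$. The same statements hold for falls. At stage $0$ the only rise or fall is $0$. Consequently:

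> $(\ast)$ If $d+1$ is a rise of some set at some stage, then $d$ is a rise of some set at a strictly earlier stage. The same holds for falls.

For even $j\ge2$, let $\tau_j$ be the first stage at which $d_j$ is a rise of some set. For odd $j\ge3$, let $\tau_j$ be the first stage at which $d_j$ is a fall of some set. Put $\tau_j=\infty$ if there is no such stage. By $(\ast)$ we have $1\le\tau_j\le\tau_{j+2}$, and the second inequality is strict when $\tau_j$ is finite. Call $j$ *leading* if $\tau_j$ is finite and $\tau_j\le\tau_{j+1}$.

*Claim. If $j$ is leading and even, then $1^\omega$ enters one of the sets at stage $\tau_j$. If $j$ is leading and odd, the same holds for $0^\omega$.*

Let $j$ be even. By $(\ast)$, up to stage $\tau_j$ all rises are at most $d_j$ and all falls are at most $d_{j+1}$. Among the $\theta_d$ with $d\le d_{j+1}$, the largest is $\theta_{d_j}$, since it alone starts with $j$ ones. Hence, up to that stage, each set either contains $H_{d_j}$ or is disjoint from it.

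Let $S$ be a set with rise $d_j$ at stage $\tau_j$, and let $S'\subseteq S$ be its value at the preceding stage. Then $1^\omega\in H_{d_j}\subseteq S$. Also $\theta_{d_j}\notin S'$, and $d_j$ is not a rise of $S'$. So $S'$ is disjoint from $H_{d_j}$, and $1^\omega\notin S'$.

For odd $j$, the point $\theta_{d_j}$ is the smallest of the $\theta_d$ with $d\le d_{j+1}$. A set $S$ with fall $d_j$ at stage $\tau_j$ contains $[0^\omega,\theta_{d_j}]$ and omits the points just above $\theta_{d_j}$. Its preceding value omits these points too, and has no fall at $d_j$. That value therefore omits $[0^\omega,\theta_{d_j}]$. This proves the claim.

The sets only grow, and leading indices of the same parity have distinct stages. So there are at most $m$ leading indices of each parity.

On the other hand, if $\tau_j$ is finite, then $j$ or $j+1$ is leading. Indeed, if $j$ is not leading, then $\tau_{j+1}<\tau_j\le\tau_{j+2}$. If $\tau_{4m+2}$ were finite, the disjoint pairs $\{j,j+1\}$ for $j=2,4,\dots,4m+2$ would give $2m+1$ leading indices. Thus $\tau_{4m+2}=\infty$. The pairs for $j=3,5,\dots,4m+3$ show likewise that $\tau_{4m+3}=\infty$. By $(\ast)$, all rises and falls are below $K$.

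Until the iteration stabilizes, each stage adds one of the $K+2$ intervals to one of the $m$ sets. A stage is computed in polynomial time from (1) and the order of $\theta_0,\dots,\theta_{K+1}$. $\square$

### 3.3 Infinite Runs

Once matched calls are replaced by summaries, the stack never shrinks. This leads to the following model. A *threshold automaton* has finitely many states and transitions $(q,S,c,q')$, where the guard $S$ is a simple set and $c\in\{0,1,\varepsilon\}$. Such a transition leads from $(q,x)$ to $(q',cx)$ if $x\in S$. Runs start in a given state with value $0^\omega$. Some transitions are accepting, and a run is accepting if it takes them infinitely often.

Fix a threshold automaton with $n$ states whose guards are $d_a$-simple, where $a\ge1$. Let $J$ be the least even integer with $J\ge a+2n+4$, and let
$$W=B_aB_{a+1}\cdots B_J.$$
A time in a run is *critical* if a letter has just been prepended and the value starts with $W$.

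**Lemma 4.** *If there is an accepting run, then there is one without critical times.*

*Proof.* Take an accepting run and its first critical time, at which the value is $Wy$. For $a\le j\le J$, put $z_j=B_j\cdots B_Jy$, and let $\nu_j$ be the time at which the letter that completes $z_j$ is prepended. The bit $e=[z_j>\theta_{d_j}]$ does not depend on $j$.

The interval $[a+2,J-1]$ contains at least $n+1$ integers of each parity. So we can choose $i<j$ in it such that the states at times $\nu_j$ and $\nu_i$ coincide, with $i,j$ both odd if $e=1$ and both even if $e=0$. Note that $\nu_j<\nu_i$. The sequences $z_i$ and $\theta_{d_j}$ start with blocks of the same letter, and that of $z_i$ is shorter. The choice of parity therefore gives
$$[z_i>\theta_{d_j}]=e=[z_j>\theta_{d_j}].\tag{2}$$

We repeat the loop between $\nu_j$ and $\nu_i$. That is, we follow the run up to time $\nu_i$, and then take all its transitions from time $\nu_j$ onwards. In this second part, each old value $Uz_j$ becomes $Uz_i$. Put $V=B_i\cdots B_{j-1}$. Every word $U$ that arises is a suffix of $V$ or has $V$ as a suffix.

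*The new sequence is a run.* We show that $[Uz_j>\theta_d]=[Uz_i>\theta_d]$ for all $d\le d_a$. Both values start with $UB_i$, so we may assume that $UB_i$ is a prefix of $\theta_d$.

If $U$ is a suffix of $V$, then one of the first two blocks of $UB_i$ has length at least $i\ge a+2$. This is impossible, since the first two blocks of $\theta_d$ have length at most $a+1$.

Hence $U$ ends with $V$. The occurrence of $B_{i+1}$ in this suffix $V$ has the opposite letter on both sides within $UB_i$. Since $\theta$ has only one block of length $i+1$, the alignment is forced, and $\theta_d=U\theta_{d_j}$. Now (2) gives the equality.

*The first critical time disappears, and no new one appears.* There is no critical time up to $\nu_i$. Consider a later value $Uz_i$ that starts with $W$, where $U\ne\varepsilon$.

Suppose that $U$ is a proper prefix of $W$. The last letter of $U$ differs from the first letter of $z_i$. So $U=B_a\cdots B_{l-1}$ for some $l\le J$, and $B_l\cdots B_J$ is a prefix of $z_i$. The first block of $z_i$ has length $i<J$, which forces $l=i$. Then $U$ has at least two blocks, and the last has length $i-1$. The last block of $V$ has length $j-1>i-1$. So neither of $U,V$ is a suffix of the other, a contradiction.

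Thus $W$ is a prefix of $U$, and the corresponding old time was critical. It was not the first one, at which $U=B_a\cdots B_{j-1}$ is shorter than $W$.

We iterate this operation. Each iteration removes one critical time of the original run, in order, and only inserts transitions. At the $r$-th iteration, at least $r-|W|$ letters are prepended before the point of insertion. So if the process does not stop, the runs converge. The limit is a run without critical times. It contains the original sequence of transitions as a subsequence, so it is accepting. $\square$

**Lemma 5.** *The existence of an accepting run can be decided in time polynomial in $a$ and the size of the automaton.*

*Proof.* Let $\eta=B_1\cdots B_J0^\omega$, with suffixes $\eta_d$. Suppose that a value $x$ compares differently with $\theta_d$ and $\eta_d$ for some $d\le d_a$. Then $x$ starts with their common prefix, and so it contains $W$. As $W$ ends with $1$, all letters of this occurrence were prepended during the run. Hence a critical time has occurred. So the runs without critical times are unchanged when each $\theta_d$ in the guards is replaced by $\eta_d$.

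The vector $([x>\eta_d])_{d\le d_{J+1}}$ takes at most $d_{J+1}+2$ values. Since these $\eta_d$ are all the suffixes of $\eta$, the vector of $cx$ is determined by $c$ and the vector of $x$. Take the product of the automaton with these vectors, and with a string-matching automaton that forbids $W^R$ in the sequence of prepended letters. This is a finite Büchi automaton of polynomial size. By Lemma 4, it suffices to test it for non-emptiness. $\square$

### 3.4 Complexity Analysis

**Proposition 6.** *Whether an $L_\theta$-guarded system has an infinite run satisfying a Büchi condition can be decided in polynomial time. In particular, REACH$[L_\theta]$ is in P.*

*Proof.* We may assume that every transition is guarded and that acceptance is placed on transitions. Put $\lambda(\bot)=0$. Describe a configuration by its state $p$, its top letter $\gamma$, and the value $x$ of the content below $\gamma$, with $x=0^\omega$ if $\gamma=\bot$.

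Consider a transition from $(p,\gamma)$ to the state $p_1$, and let $c=\lambda(\gamma)$. It is enabled iff $x\in c^{-1}C$, where $C$ is $H_0$ or its complement, according to the guard. Let $f_0\in\{0,1\}$ say whether the transition is accepting.

Let $O(p,\gamma,p',f)$ be the set of $x\in\{0,1\}^\omega$ for which some run from $(p,\gamma,x)$ ends by popping the cell of $\gamma$ and entering $p'$. The bit $f$ says whether this run takes an accepting transition. Decomposing runs by their first step shows that these are the least sets satisfying the rules below.

- For a return: $O(p,\gamma,p_1,f_0)\supseteq c^{-1}C$.
- For an internal action writing $\gamma_1$: $O(p,\gamma,p',f_0\vee f)\supseteq c^{-1}C\cap O(p_1,\gamma_1,p',f)$.
- For a call pushing $\gamma_1$: $O(p,\gamma,p',f_0\vee f\vee f')\supseteq c^{-1}C\cap c^{-1}O(p_1,\gamma_1,p_2,f)\cap O(p_2,\gamma,p',f')$.

By Lemma 3, these sets are $K$-simple for a polynomial $K$ and are computable in polynomial time.

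An infinite run factors into internal actions, calls that never return, and segments from a call to its matching return. These factors correspond to the following transitions of a threshold automaton:
$$\begin{aligned}
&((p,\gamma),\ c^{-1}C,\ \varepsilon,\ (p_1,\gamma_1)),\\
&((p,\gamma),\ c^{-1}C,\ c,\ (p_1,\gamma_1)),\\
&((p,\gamma),\ c^{-1}C\cap c^{-1}O(p_1,\gamma_1,p_2,f),\ \varepsilon,\ (p_2,\gamma)).
\end{aligned}$$
The first two are accepting if $f_0=1$, and the third if $f_0\vee f=1$. Conversely, every run of this automaton expands into a run of the system. The guards are $(K+1)$-simple, so Lemma 5 applies. $\square$

**Theorem 7.** *BMC$[L_\theta]$ can be solved in time $\big(|P|\cdot2^{\mathrm{poly}(|\phi|,N)}\big)^{O(k)}$. Hence:*

*(I) it is ExpTime-complete when $k$ is written in unary;*

*(II) it is in P when $\phi$, $N$ and $k$ are fixed.*

*Proof.* Add to the global state one bit per stack, initially $0$; note that $\varepsilon\notin L_\theta$. A step on stack $s$ guesses bit $s$ and preserves the others. Replace $\mathtt{in}(s,L_\theta)$ by the set of states whose bit $s$ is $1$, and apply Proposition 1. We seek an accepting $k$-bounded run of $\widehat P$ in which every guessed bit is correct for the stack content after the step.

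Enumerate the sequences $(g_1,s_1),\dots,(g_l,s_l)$, with $l\le k$ and $g_1$ initial, that give the first state and the active stack of each context. Once such a sequence is fixed, the stacks evolve independently.

For each stack $s$, build a guarded system that executes, in order, the contexts $r$ with $s_r=s$. It starts context $r$ in $g_r$ and, if $r<l$, must finish it in $g_{r+1}$. After each simulated step, a guarded internal transition checks the guessed bit. If $s=s_l$, the last context must satisfy the Büchi condition. Otherwise the system ends in an accepting loop.

The required run exists for this sequence iff all $N$ guarded systems have accepting runs. Each has size polynomial in $k$ and $|\widehat P|$, and there are $|\widehat P|^{O(k)}$ sequences. Proposition 6 gives the time bound. ExpTime-hardness already holds for LTL with one stack [3]. $\square$

## 4 Lower Bounds for Non-Regular Constraints

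### 4.1 Two Criteria

Given $v\in\Sigma^+$ and $w\in\Sigma^*$, the *ray* of $u\in\Sigma^*$ is the sequence $\alpha_u\in\{0,1\}^\omega$ defined by
$$\alpha_u(h)=[uv^hw\in L]\qquad(h\ge0).$$
Deleting the first letter of $\alpha_u$ gives $\alpha_{uv}$. For $\pi\ge1$, a *$\pi$-break* of a sequence $\alpha$ is a position $h$ with $\alpha(h)\ne\alpha(h+\pi)$.

**Definition 8.** The language $L$ has *infinitely many rays* if $\{\alpha_u:u\in\Sigma^*\}$ is infinite for some fixed $v,w$. It has *late breaks* if there are $v,w,\pi$ such that, for every $T$, some $\alpha_u$ has a $\pi$-break but none before position $T$.

**Theorem 9.** *Let $L$ be any language.*

*(I) If $L$ has infinitely many rays, then REACH$[L]$ is PSpace-hard under randomized reductions.*

*(II) If $L$ has late breaks, then REACH$[L]$ is PSpace-hard and BMC$[L]$ is ExpSpace-hard, under polynomial-time many-one reductions. The latter holds for $N=k=1$ and LTL formulae over the states and $\mathtt{in}(1,L)$.*

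The next two subsections prove this theorem.

### 4.2 Computing Along a Ray

A *recurrence* is a list of assignments $y_i:=F_i(b,y_1,\dots,y_m)$, where the $F_i$ are Boolean formulae. On a sequence $\alpha$, it stands for the equations
$$y_i(h)=F_i\big(\alpha(h),y_1(h+1),\dots,y_m(h+1)\big).$$
There is no last position from which to start, so we use an inductive definition. The variable $y_i$ is *determined* at $h$ with value $1$ if the negation normal form of $F_i$ is true when $b=\alpha(h)$ and only the literals already determined to be true at $h+1$ count as true. The value $0$ is defined in the same way from $\neg F_i$. We use the same terminology for subformulae. Every determined value has a finite derivation, which reads a finite prefix of $\alpha$.

Two properties follow from the definition.

- **(S)** Suppose that a derivation involves only positions below $H$. Choose any values at position $H$ and compute downwards by the equations. The derived values agree with the computed ones.
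- **(C)** A formula is determined if all its variables are. A conditional "if $\mu$ then $E$ else $E'$", written $(\mu\wedge E)\vee(\neg\mu\wedge E')$, is determined once $\mu$ and the selected branch are. A disjunction is determined to be true once one disjunct is.

**Lemma 10.** *Fix $L,v,w$. From a recurrence and one of its variables $y$, one can compute in polynomial time an instance of REACH$[L]$ that is positive iff, for some $u$, the variable $y$ is determined to be $1$ at position $0$ of $\alpha_u$.*

*Proof.* There is one procedure for each literal $y_i$ or $\neg y_i$. It traverses the negation normal form of $F_i$ or $\neg F_i$ from left to right, keeping the current node in its state. It visits both children of a conjunction and chooses one child of a disjunction. It blocks at the constant false.

At a leaf $b$ or $\neg b$, it pushes letters spelling $w$, takes a guarded transition, and pops them. At a leaf carrying another literal, it pushes letters spelling $v$, runs the procedure of that literal, and pops them.

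A stack letter is a pair consisting of its label and a return address. The address is a leaf of one of the formulae, or the main program. As formulae are trees, the leaf determines where the traversal resumes. The system has polynomial size.

By induction on runs and on derivations, a procedure started on a stack labelled $u$ can terminate iff its literal is determined to be true at position $0$ of $\alpha_u$. It then leaves the stack as it found it. The main program pushes an arbitrary $u$, runs the procedure for $y$, and enters the target state. $\square$

Fix a deterministic polynomial-space machine and an input. Choose $n$, polynomial in the input length, such that the machine halts in fewer than $T=2^n$ steps. Encode configurations by bit vectors of polynomial length, so that the successor function $\mathit{next}$ is given by formulae of polynomial size. Halting configurations are their own successors. Let $\mathit{init}$ be the initial configuration.

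Suppose that we are given a recurrence and formulae $\mu_0,\dots,\mu_r$ over $b$ and its variables. We call these formulae *markers*. Extend the recurrence by bit vectors $Z_i$ and a variable $\mathit{acc}$:
$$Z_i:=\text{if }\mu_i\text{ then }\mathit{init}\text{ else }\mathit{next}(Z_i),\qquad \mathit{acc}:=\bigvee_i[Z_i\text{ is accepting}].$$

**Lemma 11.** *(I) If $\mathit{acc}$ is determined to be $1$ at some position of some sequence, then the machine accepts.*

*(II) Suppose that the machine accepts, that $h'\ge h+T$, and that some $\mu_i$ is determined to be false at $h+1,\dots,h'-1$ and true at $h'$. Then $\mathit{acc}$ is determined to be $1$ at $h$.*

*Proof.* For (I), apply (S) with $Z_i(H)=\mathit{init}$ for all $i$. Every computed value of a $Z_i$ is a reachable configuration, and one of them is accepting.

For (II), apply (C) downwards from $h'$. The vector $Z_i$ is determined at $h+1$, and it is the configuration after $h'-h-1\ge T-1$ steps. $\square$

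Whatever markers we choose, Lemmas 10 and 11 send rejected inputs to negative instances. It remains to define a marker with a gap of length $T$, using formulae of size polynomial in $n$.

### 4.3 Proof of Theorem 9

*Late breaks: reachability.* Take the assignments $D_1:=b$ and $D_{l+1}:=D_l$ for $1\le l<\pi$, with the single marker $b\ne D_\pi$. This marker is determined everywhere and holds exactly at the $\pi$-breaks. Apply Lemma 11(II) with $h=0$ to a ray whose first break is at least $T$.

*Infinitely many rays.* By compactness, there is a sequence $\alpha$ each of whose prefixes is a prefix of some ray $\alpha_u\ne\alpha$.

Suppose first that $\alpha$ has period $\pi$ from some position $t$ onwards. Given $T$, take $\alpha_u\ne\alpha$ agreeing with $\alpha$ on the first $t+\pi+T$ letters. Then $\alpha_{uv^t}$ has no $\pi$-break before $T$. It does have a $\pi$-break, since otherwise $\alpha_u=\alpha$. So $L$ has late breaks, and the preceding case applies.

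Assume from now on that $\alpha$ is not ultimately periodic. The reduction has no access to $\alpha$. It draws independent uniform primes $p_0,\dots,p_{n-1}$ below $2^{3n}$. We may assume that $n$ is large enough for there to be at least $4nT$ such primes. Polynomially many trials with a primality test produce them with probability at least $3/4$. If the trials fail, the reduction outputs a negative instance.

**Step 1: sparser and sparser sets of positions.** For binary words, define the injective code
$$\mathrm{code}(\varepsilon)=1,\qquad \mathrm{code}(b\beta)=2\,\mathrm{code}(\beta)+b.$$
Let $M_0=\mathbb N$. Suppose that $M_i=\{h_0<h_1<\cdots\}$ is infinite. It cuts $\alpha$ into *pieces* $\beta_r=\alpha(h_r)\cdots\alpha(h_{r+1}-1)$, with *fingerprints* $f_r=\mathrm{code}(\beta_r)\bmod p_i$. Put
$$M_{i+1}=\{h_r:\ f_r<f_{r+1}\text{ and }f_{r+1}\ge f_{r+2}\}.$$
Two consecutive elements of $M_i$ cannot both belong to $M_{i+1}$. By induction, consecutive elements of $M_i$ are at distance at least $2^i$.

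Call level $i$ *successful* if $M_0,\dots,M_i$ are infinite and two consecutive elements of $M_i$ are at distance at least $T$. We claim that some level $i\le n$ is successful with probability at least $3/4$.

Fix $p_0,\dots,p_{i-1}$, where $i<n$, and suppose that $M_i$ is infinite but level $i$ is not successful. There are then finitely many different pieces. Since $\alpha$ is not ultimately periodic, two different pieces occur infinitely often. Choose two such pieces before drawing $p_i$. Their codes are below $2^T$, so their difference has at most $T$ prime divisors.

Except with probability $1/(4n)$, the two fingerprints therefore differ. In that case $(f_r)$ is a bounded sequence of integers that is not eventually constant. So it is neither eventually non-increasing nor eventually strictly increasing. Infinitely often an increase is followed by a non-increase, and $M_{i+1}$ is infinite.

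By a union bound, with probability at least $3/4$ either a level below $n$ is successful or $M_n$ is infinite. In the latter case level $n$ is successful, as its distances are at least $2^n=T$. This proves the claim.

**Step 2: a recurrence for these sets.** For each $i<n$, use three $3n$-bit registers $A_i,A_i',A_i''$. Let $a_i$ abbreviate $(2A_i+b)\bmod p_i$. Define the markers and assignments by
$$\mu_0=\text{true},\qquad \mu_{i+1}=\mu_i\wedge(a_i<A_i')\wedge(A_i'\ge A_i''),$$
$$(A_i,A_i',A_i''):=\text{if }\mu_i\text{ then }(1,a_i,A_i')\text{ else }(a_i,A_i',A_i'').$$
For $A_i<p_i$, computing $a_i$ takes one conditional subtraction. Subtraction and comparison have formulae of polynomial size, and $\mu_i$ occurs only once in $\mu_{i+1}$. So the recurrence has size polynomial in $n$.

We show by induction that $\mu_i$ is determined at every position $h$ of $\alpha$, with value $[h\in M_i]$, as long as the earlier sets are infinite. This is clear for $i=0$. Assume it for $i$, with $M_i$ infinite.

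For a position $h$, let $h'$ be the least element of $M_i$ with $h'\ge h$. Property (C) and downward induction from $h'$ give the following facts. Each is established for all $h$ before it is used for the next.

1. $A_i(h)$ is determined and equals $\mathrm{code}(\alpha(h)\cdots\alpha(h'-1))\bmod p_i$.
2. $A_i'(h)$ is determined and is the fingerprint of the piece starting at $h'$.
3. $A_i''(h)$ is determined and is the fingerprint of the following piece.

Hence $\mu_{i+1}$ is determined everywhere. At $h=h_r$, it reads the registers at $h_r+1$, so its operands $a_i,A_i',A_i''$ have the values $f_r,f_{r+1},f_{r+2}$. Thus $\mu_{i+1}$ defines $M_{i+1}$.

**Step 3: the reduction.** Add the $Z_i$ and $\mathit{acc}$ for the markers $\mu_0,\dots,\mu_n$, and apply Lemma 10. Suppose that the machine accepts and that some level is successful. By Lemma 11(II), $\mathit{acc}$ is determined to be $1$ at some position $h$ of $\alpha$. The derivation reads a finite prefix of $\alpha$, which is shared by some ray $\alpha_u$. So $\mathit{acc}$ is determined to be $1$ at position $0$ of $\alpha_{uv^h}$, and the instance is positive. This happens with probability at least $(3/4)^2>1/2$, which proves (I).

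*Late breaks: model-checking.* Take a deterministic machine that uses space less than $2^n$, where $n$ is polynomial in the input length. Encode its configurations as cyclic words of length $2^n$, with the following standard conventions.

- The letter at position $e$ at time $t+1$ is a fixed function $\delta$ of the letters at $e-1,e,e+1$ at time $t$.
- The initial word consists of $n$ given letters followed by blanks.
- The machine accepts iff a letter $\checkmark$ appears at position $0$, where it then stays.

Consider the following procedure Check$(a)$. It uses a global counter $e$ modulo $2^n$, and $u$ denotes the current label of the stack.

1. Find $[uw\in L]$ and $[uv^\pi w\in L]$ by pushing, testing and popping.
2. If they differ, terminate when position $e$ of the initial word carries $a$, and block otherwise.
3. If they agree, choose $a_{-1},a_0,a_1$ with $\delta(a_{-1},a_0,a_1)=a$. For each $l\in\{-1,0,1\}$, add $l$ to $e$, push $v$, run Check$(a_l)$, pop $v$, and subtract $l$ from $e$.

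The chosen triple and $l$ are stored in the pushed letters. If $\alpha_u$ has no $\pi$-break, Check$(a)$ cannot terminate. If the first break is at $h$, induction on $h$ shows that it can terminate iff position $e$ carries $a$ at time $h$.

The main program pushes an arbitrary $u$, sets $e=0$, and runs Check$(\checkmark)$. First breaks occur arbitrarily late, so the program can terminate iff the machine accepts.

It remains to remove the counter. Replace each operation on $e$, including the test in item 2, by $n$ consecutive unguarded internal steps. Their states record the operation and spell a guess for the value of $e$ after it. The test in item 2 is carried out on these bits with polynomially many states.

Let $\mathit{start}$ be the disjunction of the states that begin such a sequence, and $\mathit{one}$ the disjunction of those that spell a $1$. At the start of a sequence, its bit $i$ is given by $\mathsf X^i\mathit{one}$. Bit $i$ of the next sequence is given by
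$$\mathsf X\big(\neg\mathit{start}\ \mathsf U\ (\mathit{start}\wedge\mathsf X^i\mathit{one})\big),$$
and the next operation is read in the same way. So an LTL formula of polynomial size states that the first value is $0$ and that each further value results from the preceding one by the recorded operation. Conjoin it with the formula from Lemma 2, simulating guards as in that lemma. This proves (II). $\square$

### 4.4 Complexity Results for Classes of Constraints

**Corollary 12.** *Let $L$ be non-regular.*

*(I) If $L$ is commutative or bounded, then it has infinitely many rays.*

*(II) If $L$ is deterministic context-free, or is defined by a Presburger formula on letter counts, then it has late breaks.*

*The respective lower bounds of Theorem 9 follow. In particular, unless RP = PSpace, a language $L$ in any of these four classes has REACH$[L]$ in P iff it is regular.*

*Proof.* (I) Suppose that the set of rays is finite for all $v,w$. Deleting the first letter maps this finite set into itself. So there are $t\ge0$ and $\pi\ge1$, depending on $v,w$, such that
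$$uv^tw\in L\iff uv^{t+\pi}w\in L\qquad\text{for all }u.$$
Fix non-empty words $v_1,\dots,v_d$ and consider $v_1^{n_1}\cdots v_d^{n_d}$. Taking $w=\varepsilon$, we can lower $n_d$ by multiples of a fixed period to below a fixed bound, without changing membership. This leaves finitely many suffixes $w=v_d^{n_d}$. A common threshold and period for these allow the same for $n_{d-1}$, and so on.

Hence membership depends only on the exponents counted up to a fixed threshold and modulo a fixed period. If $L\subseteq v_1^*\cdots v_d^*$, then $L$ is regular. The same conclusion holds if $L$ is commutative, by taking the letters for $v_1,\dots,v_d$.

(II) Jančar and Šíma [12, Lemma 5 and the paragraph following it] prove the following. For every non-regular deterministic context-free $L$, there are words $u_0,x,u_1,v,w$ with $v\neq\varepsilon$, and a language $L'$ equal to $L$ or to its complement, such that
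$$\{(m,h)\in\mathbb N^2:\ u_0x^mu_1v^hw\in L'\}$$
is either $\{(m,h):m=h\}$ or $\{(m,h):m\le h\}$. For $m\ge1$, the ray of $u_0x^mu_1$ then has its first $1$-break at $m-1$.

Now let $L$ be Presburger-definable. By (I), some $v,w$ give infinitely many rays. By quantifier elimination, $L$ is defined by a Boolean combination of $r$ linear inequalities and of congruences modulo some $\pi$. Along a ray, each inequality changes its truth value at most once. So every ray has at most $r\pi$ $\pi$-breaks.

Suppose that first breaks were bounded. Suffixes of rays are rays, so the distances between consecutive breaks would be bounded too. All breaks would then lie below one fixed position, and there would be finitely many rays. This is a contradiction. $\square$

These criteria never apply to the comparison with a threshold $\xi$ that is not ultimately periodic. Indeed, $w^R(v^R)^\omega$ differs from $\xi$ at some position, so all rays for given $v,w$ agree beyond a fixed position. Such a comparison can nevertheless be hard.

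**Proposition 13.** *Let $\xi=0^21^40^81^{16}\cdots$ and $L_\xi=\{u:u^R0^\omega>\xi\}$. Then REACH$[L_\xi]$ is PSpace-hard under polynomial-time many-one reductions.*

*Proof.* Let $\xi_j$ be the suffix of $\xi$ that starts with the $j$-th block, and let $L_j=\{u:u^R0^\omega>\xi_j\}$. Thus $L_1=L_\xi$. We build procedures that test membership and non-membership in $L_{j+1}$ from those for $L_j$.

Let $c$ be the letter of the $j$-th block, and consider the rays of $L_j$ for $v=w=c$. With $x=u^R0^\omega$, we have $\alpha_u(h)=[c^{h+1}x>\xi_j]$. The points $c^{h+1}x$ tend monotonically to $c^\omega$. So $\alpha_u$ equals $1-c$ before some position $h_u$, and equals $c$ from $h_u$ onwards. Moreover,
$$[u\in L_{j+1}]=\alpha_u(2^j-1),$$
and this bit equals $c$ iff $h_u<2^j$.

The assignment
$$C:=\text{if }b=c\text{ then }0\text{ else }\min(C+1,2^j)$$
determines $C(0)=\min(h_u,2^j)$. Comparing its right-hand side with $2^j$ gives one more variable, determined at position $0$ with value $[u\in L_{j+1}]$. This recurrence has size polynomial in $j$.

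Apply the construction of Lemma 10, replacing each guarded transition by a call to the appropriate procedure for $L_j$. As $w$ is non-empty, the letter pushed for $w$ can hold the return address. The procedures for $L_j$ are shared by all their callers, so each round adds a number of states and letters polynomial in $j$. We thus obtain tests for $L_{n+1}$ of size polynomial in $n$.

Finally, use the marker $b=c$ on the rays of $L_{n+1}$. If $u$ ends with the letter $1-c$, then $h_u\ge2^{n+1}-1\ge T$. Lemma 11 and one more application of the construction complete the reduction. $\square$

## 5 Conclusion

The context-bounded upper bounds of [1] extend beyond regular constraints: they remain valid when $L_\theta$ is added. Among commutative, bounded and deterministic context-free constraints, however, only the regular ones keep reachability in polynomial time, unless RP = PSpace. Non-regular deterministic context-free and Presburger constraints also break the ExpTime bound, unless ExpTime = ExpSpace.

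We have not characterized all the tractable constraints, and Proposition 13 shows that counting rays does not suffice. We do not know whether some non-regular context-free constraint preserves the model-checking bounds, or whether randomization can be removed from Theorem 9(I). It also remains open whether $L_\theta$ preserves the upper bounds for phase-bounded and ordered runs.
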